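# Random Barzilai–Borwein step size for mini-batch algorithms: counterexamples and a short corrected proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient descent; Mini batches; Barzilai–Borwein method; Variance reduction; Counterexample

## Abstract

The mS2GD-RBB method of Yang, Wang, Zhang and Li (2018) combines mini-batch variance reduction with a random Barzilai–Borwein step size. Their main theorem asserts linear convergence at an explicit rate $\alpha$. We show that this theorem is false, so it cannot be proved at full strength. Under its hypotheses the method can cycle forever, and the rate fails even for ridge regression in two variables. We then give short proofs of two corrected statements. The first keeps the original hypotheses and attains a rate smaller than $\alpha$, but modifies the inner loop. The second keeps the algorithm and proves linear convergence under stronger conditions on the batch sizes.

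## 1. Introduction

Variance reduction allows stochastic gradient methods to converge linearly on strongly convex finite sums. Two standard examples are SVRG (Johnson and Zhang, 2013) and the mini-batch method mS2GD (Konečný et al., 2016). Both require a step size from the user.

Several authors compute this step size by the rule of Barzilai and Borwein (1988), abbreviated BB. Tan et al. (2016) update a BB step size once per epoch of SVRG and prove linear convergence. Li et al. (2020) add weighted averaging and adapt the epoch length to the step size. Yang et al. (2018) instead compute a random BB (RBB) step size at every inner iteration of mS2GD. The rate in their Theorem 1 has since served as a baseline (Wang et al., 2023). However, Burdakov et al. (2019) showed that the deterministic BB method can cycle on a strongly convex function.

Our aim was a simpler proof of that Theorem 1. **We do not prove it as stated, because it is false.** We establish the following instead.

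- We give two counterexamples. The first adapts the cycle of Burdakov et al. (2019) to every batch size. The second shows that $\alpha$ omits a factor of the condition number, and that averaging the iterates cannot repair this.
- We prove a rate smaller than $\alpha$, under the original hypotheses, for a version of the method with a step-size cap, a step-size budget and a weighted output. For constant step sizes, the argument also shortens and sharpens the classical SVRG proof.
- We prove linear convergence of the unmodified method for larger batches.

Sections 2 and 3 describe the problem and the algorithms. Section 4 states the corrected theorems, and Section 5 the counterexamples. Section 6 compares the proofs with earlier ones, and Section 7 concludes. All proofs are in the Appendix.

## 2. Problem statement and background

The problem is

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

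We write $w_*$ for the minimizer, $\Delta(w)=F(w)-F(w_*)$ for the optimality gap, and $\|\cdot\|$ for the Euclidean norm. For $S\subset\{1,\dots,n\}$, let $F_S=|S|^{-1}\sum_{i\in S}f_i$.

The mini-batches $S_1$ and $S_2$ are uniformly random subsets of sizes $b_1$ and $b_2$. Each is drawn independently of all earlier draws.

## 3. The algorithm

### 3.1. Random Barzilai–Borwein step size

After a move from $w_k$ to $w_{k+1}$, the RBB rule draws $S_2$ and sets

$$\eta_{k+1}=\frac1{b_2}\cdot\frac{\|w_{k+1}-w_k\|^2}{(w_{k+1}-w_k)^T\big(\nabla F_{S_2}(w_{k+1})-\nabla F_{S_2}(w_k)\big)}.\tag{2}$$

### 3.2. mS2GD-RBB

Given a snapshot $\widetilde w$, the gradient at $w_k$ is estimated by

$$G_k=\nabla F_{S_1}(w_k)-\nabla F_{S_1}(\widetilde w)+\nabla F(\widetilde w).\tag{3}$$

**Algorithm 1** (mS2GD-RBB; Yang et al., 2018). The inputs are $m,b_1,b_2,\widetilde w_0,\eta_0$. For each epoch $s=1,2,\dots$:

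1. Set $w_0=\widetilde w=\widetilde w_{s-1}$ and compute $\nabla F(\widetilde w)$.
2. For $k=0,\dots,m-1$, draw $S_1$, set $w_{k+1}=w_k-\eta_kG_k$, and compute $\eta_{k+1}$ by (2).
3. Set $\widetilde w_s=w_m$.

A new epoch may reuse the input $\eta_0$ or inherit the last computed step size. All our results hold under either convention.

### 3.3. mS2GD-RBB with a step-size budget

The modified method ends an epoch when its step sizes add up to a prescribed total.

**Algorithm 2.** The inputs are a budget $T>0$, a cap $h>0$, and $b_1,b_2,\widetilde w_0,\eta_0$. For each epoch $s=1,2,\dots$:

1. Set $w_0=\widetilde w=\widetilde w_{s-1}$ and compute $\nabla F(\widetilde w)$.
2. For $k=0,1,\dots$, draw $S_1$, set
$$\gamma_k=\min\Big\{\eta_k,\ h,\ T-\sum_{j<k}\gamma_j\Big\},\qquad w_{k+1}=w_k-\gamma_kG_k,$$
and compute $\eta_{k+1}$ by (2). Stop at the first $N$ with $\sum_{k<N}\gamma_k=T$.
3. Set $\widetilde w_s=T^{-1}\sum_{k<N}\gamma_kw_k$.

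## 4. Convergence analysis

The first two assumptions are those of Yang et al. (2018).

**Assumption 1.** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The average $F$ is strongly convex with modulus $\mu>0$.

Put $\kappa=L/\mu$. In this notation, the published theorem reads as follows.

**Claim** (Yang et al., 2018, Theorem 1). *Under Assumptions 1 and 2, if $b_1b_2>4\kappa$ and*

$$\alpha=\frac{b_1b_2^2}{m(b_1b_2-4\kappa)}+\frac{2\kappa}{b_1b_2-4\kappa}<1,\tag{4}$$

*then Algorithm 1 satisfies $\mathbb E\Delta(\widetilde w_s)\le\alpha^s\Delta(\widetilde w_0)$.*

The published proof also uses strong convexity of the components. We record this separately, together with a condition that excludes an unreasonable first step. Both counterexamples satisfy it.

**Assumption 3.** Every $f_i$ is $\mu$-strongly convex, and $1/(Lb_2)\le\eta_0\le1/(\mu b_2)$.

Under Assumptions 1 and 3, bounding the denominator of (2) gives

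$$\frac1{Lb_2}\le\eta_k\le\frac1{\mu b_2}.\tag{5}$$

For $k\ge1$, the lower bound needs only Assumption 1. If the denominator of (2) vanishes, we assign the step size any value in this interval.

Define

$$D(w,u)=\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f_i(u)\|^2.$$

Let $\mathbb E_k$ denote expectation conditional on all draws made before the batch in $G_k$. These draws determine $w_k$, $\eta_k$ and $\gamma_k$. We need two standard facts (Nesterov, 2004, Theorem 2.1.5; Allen-Zhu, 2018, Lemma 2.4), which we reprove in Appendix A.1.

**Lemma 1.** *Under Assumption 1, for all $w,u\in\mathbb R^d$,*

$$D(w,u)\le2L\big[F(u)-F(w)+\nabla F(w)^T(w-u)\big].\tag{6}$$

*Moreover, $\mathbb E_kG_k=\nabla F(w_k)$ and*

$$\mathbb E_k\|G_k\|^2\le\|\nabla F(w_k)\|^2+\frac1{b_1}D(w_k,\widetilde w).\tag{7}$$

Our main result recovers the claimed rate for the modified method.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 2 with any $\eta_0>0$, any $T>0$, and*

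$$h=\min\Big\{\frac1{\mu b_2},\ \frac{b_1}{(b_1+1)L}\Big\}.$$

*Then*

$$\mathbb E\Delta(\widetilde w_s)\le\rho^s\Delta(\widetilde w_0),\qquad\rho=\frac1{\mu T}+\frac{\kappa}{b_1b_2}.\tag{8}$$

**Proof.** See Appendix A.2. □

Two choices of $T$ connect this result to the Claim.

- **The claimed rate.** Take $T=m/(\mu b_2)$. For every choice of parameters allowed by the Claim,
$$\rho=\frac{b_2}{m}+\frac{\kappa}{b_1b_2}<\alpha,$$
by termwise comparison with (4). An epoch may now take more than $m$ steps, but it takes at most $1+\lceil2\kappa m\rceil$.
- **The original inner loop.** Suppose also that Assumption 3 holds and $b_2\ge(1+1/b_1)\kappa$. Take $T=m/(Lb_2)$. By (5), the cap is inactive and $N\le m$. The new snapshot is therefore a weighted average of the iterates that the inner loop of Algorithm 1 would produce, and
$$\rho=\frac{\kappa b_2}{m}+\frac{\kappa}{b_1b_2}.\tag{9}$$

The next theorem concerns the unmodified method.

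**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $b_2\ge\kappa$ and $c:=4\kappa^3/(b_1b_2)<1$. Then, for every $m\ge1$, Algorithm 1 satisfies*

$$\mathbb E\Delta(\widetilde w_s)\le\beta^s\Delta(\widetilde w_0),\qquad\beta=c+(1-c)\Big(1-\frac1{\kappa b_2}\Big)^m<1.\tag{10}$$

**Proof.** See Appendix A.3. □

## 5. Counterexamples

### 5.1. Failure of convergence

**Proposition 1.** *Let $b_1,b_2\ge1$, let $n\ge\max\{b_1,b_2\}$, and let $m$ be even. There are a one-dimensional problem and inputs $\widetilde w_0,\eta_0$, satisfying Assumptions 1–3 with $\mu=1$ and $L=2b_2+4$, for which Algorithm 1 gives*

$$\Delta(\widetilde w_s)=\Delta(\widetilde w_0)>0\quad\text{for all }s.$$

**Proof.** See Appendix A.4. □

For example, $b_1=72$, $b_2=1$ and $m=6$ give $\kappa=6$ and $\alpha=1/2$, which contradicts the Claim. Since $b_1$ is arbitrary, the proposition also shows that the condition $b_2\ge\kappa$ in Theorem 2 cannot be weakened to $b_2\ge\kappa/2-2$.

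### 5.2. Failure of the rate for ridge regression

One might hope to save the Claim by taking $b_2$ large or by averaging the iterates. The next example rules out both.

Let $\kappa\ge400$, $r=\sqrt{\kappa-2}$, and let $n$ be even. For $w=(x,y)\in\mathbb R^2$, put

$$f_i(x,y)=\tfrac12(x+\epsilon_iry)^2+\tfrac12(x^2+y^2),\qquad\epsilon_i=(-1)^i.\tag{11}$$

Each Hessian has eigenvalues $\mu=1$ and $L=\kappa$. Also $F(x,y)=x^2+\frac12(r^2+1)y^2$.

**Proposition 2.** *Apply Algorithm 1 to (11) with $\widetilde w_0=(1,0)$ and*

$$b_1=1,\qquad320\kappa^2\le b_2\le n,\qquad m\le\kappa b_2/40,\qquad0<\eta_0\le1/b_2.$$

*Then every random point $v$ in the convex hull of the first epoch's iterates $w_0,\dots,w_m$ satisfies $\mathbb E\Delta(v)\ge\Delta(\widetilde w_0)/5$.*

**Proof.** See Appendix A.5. □

Take an integer $\kappa\ge400$, $b_2=320\kappa^2$ and $m=8\kappa^3$. Then

$$\alpha=\frac{6401}{160\kappa-2}<\frac{41}{\kappa}<\frac15.$$

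Thus the Claim fails at $s=1$, by a factor that grows linearly in $\kappa$. It fails whether the snapshot is the last iterate, a random iterate or any weighted average.

On the same problem, (9) is below $1/5$ once $m\ge6\kappa b_2$. The epoch length of order $\kappa b_2$ in (9) is therefore sharp up to a constant in this range of batch sizes.

## 6. Discussion

**The published argument.** Three steps in Yang et al. (2018) are invalid.

1. The step size is replaced by its upper bound $1/(\mu b_2)$ in the negative descent term, where a lower bound is needed. This loses the factor $\kappa$ exhibited by Proposition 2.
2. The expected objective value at $w_m$ is identified with its average over the epoch.
3. Their Lemma 2 asserts, in our indexing,
$$\mathbb E_k\|G_k\|^2\le\frac{4L}{b_1}\big[\Delta(w_k)+\Delta(\widetilde w)\big]+\frac2{b_1}\|\nabla F(w_k)\|^2.$$
For identical components, the left side equals $\|\nabla F(w_k)\|^2$, while the right side tends to zero as $b_1$ grows.

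That lemma does hold for $b_1=1$, by (7) and (14) below. Hence Proposition 2 refutes the Claim even if the lemma is treated as an additional hypothesis.

**What is simpler.** We know of no earlier correction of the Claim. The simplest proof we know of its constant-step analogue is that of Johnson and Zhang (2013); see Lodhi (2026) for a recent exposition. It splits $G_k$ at $w_*$, applies $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and absorbs the resulting multiple of $\Delta(w_k)$ into the descent term.

The proof of Theorem 1 needs none of these steps. It measures distance to a point between $w_*$ and $\widetilde w$, chosen so that the inner products cancel exactly. For $b_1=1$ and a constant step size $\eta\le1/(2L)$, the same proof with $h=\eta$ and $T=m\eta$ gives the rate

$$\frac1{\mu\eta m}+L\eta\qquad\text{in place of}\qquad\frac1{\mu\eta m(1-2L\eta)}+\frac{2L\eta}{1-2L\eta}.$$

**Origin of the ideas.** Keeping the inner product in the variance bound, and cancelling it through a convex combination with the snapshot, is the idea behind Katyusha (Allen-Zhu, 2018). The closest analysis is that of MiG (Zhou et al., 2018). In the smooth case, its distance term agrees with ours after an affine change of variables and a rescaling. Those methods build the convex combination into the algorithm. Here it appears only in the proof, which reduces to expanding one square and allows random step sizes.

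The budget in Algorithm 2 is a per-iteration version of the adaptive epoch length of Li et al. (2020). The recursion for Theorem 2 follows the pattern of Tan et al. (2016), with function values in place of distances.

**Limitations.** Algorithm 2 uses $L$ and $\mu$ to set its parameters. We do not recover the gradient complexity stated by Yang et al. (2018): with $b_1=1$ and $b_2=\lceil4\kappa\rceil\le n$, (9) gives $O((n+\kappa^3)\log(1/\varepsilon))$ evaluations for relative accuracy $\varepsilon$, counting those in (2). We also do not know whether the condition $b_1b_2>4\kappa^3$ in Theorem 2 can be relaxed to one of order $\kappa$.

## 7. Conclusion

The published convergence theorem for mS2GD-RBB is false, because RBB steps can be long enough to cycle or too short to achieve the stated rate. With a cap, a budget and a weighted output, a better rate per epoch follows from a short argument under the original hypotheses. The unmodified method converges linearly when the components are strongly convex and the batches are sufficiently large.

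## Appendix

We use the descent inequality $f(v)\le f(u)+\nabla f(u)^T(v-u)+\frac L2\|v-u\|^2$, valid for any $f$ with an $L$-Lipschitz gradient. We also use two standard consequences of strong convexity (Nesterov, 2004):

$$\frac\mu2\|w-w_*\|^2\le\Delta(w)\le\frac1{2\mu}\|\nabla F(w)\|^2.\tag{12}$$

### A.1. Proof of Lemma 1

The function $\psi(v)=f_i(v)-f_i(w)-\nabla f_i(w)^T(v-w)$ is nonnegative and has an $L$-Lipschitz gradient. Hence

$$0\le\psi\big(u-\nabla\psi(u)/L\big)\le\psi(u)-\frac1{2L}\|\nabla f_i(u)-\nabla f_i(w)\|^2.$$

Averaging over $i$ gives (6).

Next, subtract from the vectors $\nabla f_i(w_k)-\nabla f_i(\widetilde w)$ their mean, and call the results $\xi_i$. Then

$$G_k=\nabla F(w_k)+\frac1{b_1}\sum_{i\in S_1}\xi_i,\qquad\sum_{i=1}^n\xi_i=0,\qquad\frac1n\sum_{i=1}^n\|\xi_i\|^2\le D(w_k,\widetilde w).$$

So $G_k$ is unbiased. The cross terms in $\|\sum_{i\in S_1}\xi_i\|^2$ have nonpositive total expectation, because all pairs are equally likely and $\sum_{i\ne j}\xi_i^T\xi_j=-\sum_i\|\xi_i\|^2$. This gives (7). □

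### A.2. Proof of Theorem 1

Condition on the history before epoch $s$. Every $\gamma_k$ except possibly the first and last is at least $1/(2Lb_2)$. Thus $N\le K:=1+\lceil2Lb_2T\rceil$. Pad the epoch with steps of size zero so that it has exactly $K$ steps.

Put

$$t=\frac{Lh}{b_1},\qquad z=(1-t)w_*+t\widetilde w.$$

The choice of $h$ gives $Lh\le1-t$ and $t\le\kappa/(b_1b_2)$. Since $\nabla F(w_*)=0$, Jensen's inequality gives $\|\nabla F(w_k)\|^2\le D(w_k,w_*)$. Using $\gamma_k\le h$, then (7) and (6), we obtain

$$
\begin{aligned}
\gamma_k\mathbb E_k\|G_k\|^2
&\le\frac{1-t}{L}D(w_k,w_*)+\frac tLD(w_k,\widetilde w)\\
&\le2\big[t\Delta(\widetilde w)-\Delta(w_k)+\nabla F(w_k)^T(w_k-z)\big].
\end{aligned}
$$

Multiply by $\gamma_k$ and substitute into the expansion of $\mathbb E_k\|w_k-\gamma_kG_k-z\|^2$. The inner products cancel, leaving

$$\mathbb E_k\|w_{k+1}-z\|^2\le\|w_k-z\|^2-2\gamma_k\big[\Delta(w_k)-t\Delta(\widetilde w)\big].\tag{13}$$

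Take expectations and sum over $k<K$. Since $\sum_k\gamma_k=T$ and $F$ is convex,

$$\mathbb E\Delta(\widetilde w_s)\le\frac1T\,\mathbb E\sum_{k<K}\gamma_k\Delta(w_k)\le\frac{\|\widetilde w-z\|^2}{2T}+t\Delta(\widetilde w)\le\Big(\frac1{\mu T}+t\Big)\Delta(\widetilde w).$$

The last step uses $\|\widetilde w-z\|\le\|\widetilde w-w_*\|$ and (12). Iterating over the epochs proves (8). □

### A.3. Proof of Theorem 2

Condition on the history before an epoch. Applying (6) with $w=w_*$ gives

$$D(w_k,\widetilde w)\le2D(w_*,w_k)+2D(w_*,\widetilde w)\le4L\big[\Delta(w_k)+\Delta(\widetilde w)\big].\tag{14}$$

By (5) and $b_2\ge\kappa$, we have $L\eta_k\le1$. Put $\theta=1/(\kappa b_2)$. The descent inequality, (7) and (14) give the first line below, and (12) and (5) give the second:

$$
\begin{aligned}
\mathbb E_k\Delta(w_{k+1})
&\le\Delta(w_k)-\frac{\eta_k}2\|\nabla F(w_k)\|^2+\frac{2L^2\eta_k^2}{b_1}\big[\Delta(w_k)+\Delta(\widetilde w)\big]\\
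&\le(1-\theta)\Delta(w_k)+\frac{\theta c}2\big[\Delta(w_k)+\Delta(\widetilde w)\big].
\end{aligned}
$$

It follows by induction that

$$\mathbb E\Delta(w_k)\le\big[c+(1-c)(1-\theta)^k\big]\Delta(\widetilde w).$$

Indeed, equality holds at $k=0$. The factor on the right is at most $1$, so the last term of the recursion has expectation at most $\theta c\,\Delta(\widetilde w)$, which gives the inductive step. Take $k=m$ and iterate over the epochs. □

### A.4. Proof of Proposition 1

Write $b=b_2$. By the intermediate value theorem, there is $\delta\in(0,1)$ with

$$b\delta(2b+\delta)=b+\delta.\tag{15}$$

Since $\delta\le b$, we have $\delta\le b\delta=(b+\delta)/(2b+\delta)\le2/3$.

Let every $f_i$ equal the even function $F$ defined by $F(0)=0$ and

$$F'(w)=\begin{cases}\dfrac{2b}{1-\delta}\,w,&0\le w\le1-\delta,\\[2mm]2b+w-(1-\delta),&w\ge1-\delta.\end{cases}$$

The derivative is continuous and piecewise linear. Its slopes are $1$ and

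$$\frac{2b}{1-\delta}=2b+\frac{2b\delta}{1-\delta}\in[1,\,2b+4].$$

So $\mu=1$ and $L=2b+4$ are valid constants. Also, $G_k=F'(w_k)$ for every batch.

Start with $w_0=1+\delta$ and $\eta_0=\delta/(b+\delta)$. Using $F'(1+\delta)=2(b+\delta)$ and $F'(1-\delta)=2b$, we compute

$$w_1=1-\delta,\qquad\eta_1=\frac1b,\qquad w_2=-(1+\delta),\qquad\eta_2=\frac1{b(2b+\delta)}.$$

By (15), $\eta_2=\eta_0$. In particular, $\eta_0$ is itself an RBB step size, so it lies in the interval required by Assumption 3.

Since $F'$ is odd, $(w_{k+2},\eta_{k+2})=(-w_k,\eta_k)$ for all $k$. As $m$ is even, every epoch ends at $\pm(1+\delta)$ with step size $\eta_0$. Both points have the same positive gap. □

### A.5. Proof of Proposition 2

The mechanism is that the gradient noise points in the direction of high curvature, which keeps the RBB steps short.

Write $w_k=(x_k,y_k)$, and let $\sigma_k$ be the sign $\epsilon_i$ drawn for $G_k$. It is uniform on $\{\pm1\}$ and independent of the past. By (3), $G_k=(p_k,q_k)$ with

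$$p_k=2x_k+\sigma_kry_k,\qquad q_k=(r^2+1)y_k-\sigma_kr(1-x_k).$$

All step sizes are at most $1/b_2$. Define

$$B=\Big[\frac12,1\Big]\times\Big[-\frac1{8r},\frac1{8r}\Big].$$

Let $\tau$ be the first $k\le m$ with $w_k\notin B$, or $\tau=m$ if there is none.

*The first coordinate.* For $k<\tau$, we have $7/8\le p_k\le17/8$, so $x_{k+1}<x_k$. If also $x_k\le3/4$, then $r>19$ gives

$$|q_k|\ge\frac r4-\frac{r^2+1}{8r}\ge\frac{17}8\ge p_k.$$

In that case, for every $i$,

$$G_k^T(\nabla^2f_i)G_k=\|G_k\|^2+(p_k+\epsilon_irq_k)^2\ge\Big(1+\frac{(r-1)^2}2\Big)\|G_k\|^2\ge\frac\kappa4\|G_k\|^2.$$

The last inequality reduces to $(r-2)^2\ge0$. Therefore $\eta_{k+1}\le4/(\kappa b_2)$, whichever $S_2$ is drawn.

Up to time $\tau$, the step that first reaches $x\le3/4$ and the following step each decrease $x$ by at most $17/(8b_2)$. Every later step decreases it by at most $17/(2\kappa b_2)$. Thus, on every sample path,

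$$x_\tau\ge\frac34-\frac{17}{4b_2}-\frac{17m}{2\kappa b_2}>\frac12,\qquad\sum_{k<\tau}\eta_k\le\frac87(1-x_\tau)\le1.\tag{16}$$

*The second coordinate.* The process

$$M_k=\sum_{j<\min\{k,\tau\}}\eta_j\sigma_jr(1-x_j)$$

is a martingale. By orthogonality of its increments and (16),

$$\mathbb EM_m^2\le\frac{r^2}4\,\mathbb E\sum_{j<\tau}\eta_j^2\le\frac{r^2}{4b_2}.$$

Doob's maximal inequality states that $\mathbb P(\max_{k\le m}|M_k|>\lambda)\le\mathbb EM_m^2/\lambda^2$ for $\lambda>0$. Hence the event

$$A=\Big\{\max_{k\le m}|M_k|\le\frac1{16r}\Big\}$$

has probability at least $1-64r^4/b_2\ge4/5$.

For $k<\tau$, put $a_k=(r^2+1)\eta_k\in[0,1]$. The update of $y_k$ can be written as

$$y_{k+1}-M_{k+1}=(1-a_k)(y_k-M_k)-a_kM_k.$$

On $A$, induction from $y_0=M_0=0$ gives $|y_k-M_k|\le1/(16r)$ for all $k\le\tau$. Thus $|y_\tau|\le1/(8r)$. Together with (16), this shows that $w_\tau\in B$, so all of $w_0,\dots,w_m$ lie in $B$.

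The set $B$ is convex, and $\Delta\ge1/4$ on it. Since $\Delta(\widetilde w_0)=1$, we conclude that

$$\mathbb E\Delta(v)\ge\frac{\mathbb P(A)}4\ge\frac{\Delta(\widetilde w_0)}5.\qquad\square$$
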